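# Unique Factorization for Contrastive Analysis: Separating Common and Salient Factors without Independence

Claude

*Autonomous unpublished manuscript*

## Abstract

Contrastive Analysis splits a representation into a part shared by several datasets and a part specific to each. The existing guarantee for additive splits needs independent factors and a background dataset free of salient content. We show that neither is needed when the factors range over bounded, connected, piecewise affine sets and can occur in every combination. The reason is a unique factorization theorem: every compact connected polyhedron, convex or not, is a direct Minkowski sum of prime sets in exactly one way. Here "direct" means only that each point has a unique representation, so the spans of the summands may overlap. The theorem describes all continuous separators that are consistent under swaps. It identifies additive ReLU decoders from the support of the data, with no genericity assumption, and it identifies the common factor when every dataset has its own salient factor. When a background dataset is available, we also remove independence for a much wider class of supports.

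## 1 Introduction

**Contrastive Analysis (CA)** compares a target dataset, such as patient scans, with a background dataset, such as healthy scans. It seeks a *common* code for what they share and a *salient* code for what only the target contains. Recent methods [1, 2, 3] write a representation as $Z=Z_S+Z_C$ and learn a separator that returns the two terms. They edit images by swapping salient codes.

Soumm et al. [1] proved that this split is identifiable. They assume that the true factors are independent, that the learned codes are independent, and that the salient code vanishes exactly on the background. Three questions remain.

First, real factors are often dependent: age changes both anatomy and the risk of disease. Second, both datasets may have salient content, a setting studied empirically in [2] and left open in [1]. Third, training does not impose independence. It checks that swapped codes can be recovered, and in [3] that swapped samples look real. What do these checks determine?

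**We show that swaps factor the support of the data, and that this factorization is unique.** Our contributions are the following.

- **Unique factorization.** A compact connected polyhedron has a unique prime decomposition under direct Minkowski sums. Every other decomposition into compact sets groups these primes (Thm. 1). This is our main result.
- **Identifiability without a background.** On such a support, swaps determine the factors up to grouping and constant shifts (Cor. 1 and 2). Several datasets have a unique greatest common factor (Thm. 2).
- **Identifiability under confounding.** Given a background, the split is identified whatever the dependence between the factors, provided every combination is possible. This holds for disconnected and curved supports as well (Thm. 3).

## 2 Related Works

**Contrastive analysis.** The closest result is Theorem 1 of [1], proved with characteristic functions. Its authors derive independence from cycle consistency by assuming that swapped samples have the law of real ones. SAGE [3] asks for composable rather than independent factors and supports this choice empirically. Our results give conditions under which composability is enough.

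**Additive decoders.** Lachapelle et al. [4] identify the blocks of a $C^2$ additive decoder whose first and second derivatives are linearly independent. This condition fails for every piecewise affine decoder. They take the block structure as given and ask whether it can be learned. Matthes et al. [5] give more general criteria for local diffeomorphisms, based on Jacobian sparsity or higher derivatives. Piecewise affine decoders are identified in [6, 7] under Gaussian mixture priors. We impose no condition on derivatives, densities or dimensions. Unlike [4], we need a product support.

**Product supports.** Replacing independence by a product support was proposed in [8, 9]. It yields identifiability for linear mixing [10], and for polynomial mixing through a reduction to the linear case [11]. In our setting no such reduction is available in advance, because the competing decomposition is only continuous.

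**Unique factorization.** Gruber [12] proved uniqueness for decompositions of a convex body into summands in complementary subspaces. See Gale and Klee [13] for related results in topological groups. Connected finite graphs factor uniquely under the Cartesian product [14, 15], and our gluing step is modeled on the square arguments used for graphs. We know of no earlier uniqueness theorem for nonconvex polyhedra whose summands may have overlapping spans.

## 3 Theoretical Analysis of Swap-Consistent Decompositions

### 3.1 Additive Structure and Swaps

For nonempty compact subsets of $\mathbb R^d$, write $M=K_1\oplus\dots\oplus K_m$ if addition is a bijection $K_1\times\dots\times K_m\to M$. It is then a homeomorphism. We call the $K_j$ *factors* and the components of the inverse map *projections*. For example, the graph of $|x|$ on $[-1,1]$ and a vertical segment have a direct sum, although the graph spans the plane.

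A compact set with at least two points is *prime* if it is not a direct sum of two such sets. A *polyhedron* is a nonempty finite union of compact convex polytopes. The image of a box under a ReLU network is a connected polyhedron.

Let $Z=Z_S+Z_C$, where both terms are bounded. Let $M,K,L$ be the supports of $Z,Z_S,Z_C$. Our model is

$$\operatorname{supp}(Z_S,Z_C)=K\times L,\qquad M=K\oplus L. \tag{1}$$

Every combination of factors is possible, and the sum determines its terms. The joint law is otherwise arbitrary.

A *separator* is a continuous map $E=(E_S,E_C):\mathbb R^d\to\mathbb R^d\times\mathbb R^d$. For independent copies $Z^a,Z^b$ of $Z$, put $Z^{\rm mix}=E_S(Z^b)+E_C(Z^a)$. We call $E$ **swap-consistent** if the following hold almost surely.

1. **Reconstruction:** $E_S(Z)+E_C(Z)=Z$.
2. **Cycle consistency:** $E(Z^{\rm mix})=(E_S(Z^b),E_C(Z^a))$.
3. **Valid swaps:** $Z^{\rm mix}\in M$.

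Conditions 1 and 2 say that the reconstruction and cycle losses of [1] vanish. Condition 3 is weaker than equality in law of $Z^{\rm mix}$ and $Z$. Independent codes that reconstruct $Z$ satisfy all three, since the swapped pair of codes then has the law of $E(Z)$.

By continuity, the conditions extend to all pairs of points of $M$. Conditions 1 and 3 give $M=E_S(M)+E_C(M)$, and condition 2 makes this sum direct. Hence **$E$ is swap-consistent exactly when its restriction to $M$ is the pair of projections of a direct sum.**

### 3.2 Unique Factorization and Identifiability

> **Theorem 1 (Unique Factorization).** Let $M\subset\mathbb R^d$ be a connected polyhedron and let $o\in M$. There are prime connected polyhedra $P_1,\dots,P_r$, with $0\le r\le\dim M$, such that
> $$M=o+(P_1\oplus\dots\oplus P_r).$$
> Whenever $M=K_1\oplus\dots\oplus K_m$ with compact $K_j$, there are a partition of $\{1,\dots,r\}$ into possibly empty sets $I_j$, and vectors $t_j$ with sum $o$, such that
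> $$K_j=t_j+\sum_{i\in I_j}P_i.$$
> In particular, the primes are unique up to order and translation.

The proof is in App. A.1. It uses induction on dimension. Local maxima of linear functions form lower-dimensional pieces that every decomposition respects. The difficulty is to pass from these pieces to the interior of $M$, where local decompositions are far from unique.

Write $z=o+\sum_i p_i(z)$ with $p_i(z)\in P_i$. The projection onto $K_j$ is then $t_j+\sum_{i\in I_j}p_i$.

> **Corollary 1 (All Swap-Consistent Separators).** If $M$ is a connected polyhedron, a separator is swap-consistent if and only if, on $M$,
> $$E_S=t+\sum_{i\in I}p_i,\qquad E_C=\mathrm{id}-E_S$$
> for some $I\subset\{1,\dots,r\}$ and $t\in\mathbb R^d$.

Up to shifts there are exactly $2^r$ solutions. Labels are needed only to decide which primes are salient.

> **Corollary 2 (Additive ReLU Decoders).** Let $f(s)=\sum_{j=1}^m f_j(s_j)$ be injective on a product of connected polyhedra $D_j$. Assume that each $f_j$ is continuous and piecewise affine, and that $f_j(D_j)$ is prime. Let $\hat f=\sum_{j=1}^{\hat m}\hat f_j$ be continuous and injective on a product of compact sets, each with at least two points.
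>
> If $f$ and $\hat f$ have the same image, there is a partition $I_1,\dots,I_{\hat m}$ of $\{1,\dots,m\}$ into nonempty sets such that block $j$ of $\hat f^{-1}(f(s))$ is a homeomorphic function of $(s_i)_{i\in I_j}$. Thus $\hat m\le m$. If $\hat m=m$, the blocks are recovered up to permutation and blockwise homeomorphisms.

This is Theorem 1 applied to the images of the $f_j$ and the $\hat f_j$. Maximizing the number of blocks therefore recovers both their number and their dimensions. Primality only fixes the granularity, since a block that is not prime can be subdivided. It is automatic when $D_j$ is a nondegenerate interval.

### 3.3 Salient Factors in Every Dataset

Consider two or more datasets, with supports

$$M_y=K_y\oplus L. \tag{2}$$

The law of the common factor may vary with $y$, and only its support $L$ is shared. A learner produces such a representation if it is swap-consistent within each dataset and its common code has the same support in all of them.

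Call (2) *reduced* if no set with at least two points is a factor of every $K_y$. Such a normalization is necessary, because a shared factor could be moved into $L$. It holds automatically if $K_y+K_{y'}$ is direct for some $y\neq y'$, that is, if two of the salient attributes can be told apart when superposed.

> **Theorem 2 (Greatest Common Factor).** Let the $M_y$ be connected polyhedra. A reduced representation (2) exists. For any representation $M_y=\hat K_y\oplus\hat L$, there is a polyhedron $R$ such that
> $$L=\hat L\oplus R,\qquad \hat K_y=K_y\oplus R\quad\text{for all }y.$$
> If the second representation is also reduced, then $R$ is a point. The common and salient codes of all samples are then identified up to one constant shift.

The proof is in App. A.2.

### 3.4 Confounded Factors with a Background

Now suppose that $Z_S=0$ on a background event $\{Y=0\}$ of positive probability, and that the background has support $L$. Its law may differ from that of $Z_C$ in the target. We add one condition.

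4. **Pinning:** almost surely, $E_S(Z)=0$ on $\{Y=0\}$, and $E_C(Z)\in L$.

The second half says that erasing the salient code leaves a possible background sample. Given reconstruction and the first half, it follows from the adversarial goal $E_C(Z)\perp Y$ of [1].

> **Theorem 3 (Identifiability without Independence).** Under (1), a separator satisfying conditions 1–4 has $E(Z)=(Z_S,Z_C)$ almost surely in each of the following cases.
>
> (a) $M$ is a polyhedron, not necessarily connected.
>
> (b) $K$, $L$ and $E$ are definable in an o-minimal expansion of the real field.
>
> (c) The linear spans of $K$ and $L$ meet only at $0$.
>
> (d) Every continuous self-map of $L$ has a fixed point. In this case condition 3 is not needed.

The proof is in App. A.3. Case (b) covers networks built from ReLU, GELU, attention and normalization layers, with latents in finite unions of closed boxes. Case (c) contains Theorem 1 of [1] for bounded representations and continuous separators. By Brouwer's theorem, case (d) applies whenever $L$ is homeomorphic to a closed ball. In that case the constraints targeted by the Diff-CA losses already identify the factors.

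### 3.5 Approximate Solutions

> **Proposition 1 (Stability).** Fix a connected polyhedron $M$ and $\Lambda,\eta>0$. There is $\varepsilon>0$ with the following property. Let $X$ be within Hausdorff distance $\varepsilon$ of $M$, and let $E$ be $\Lambda$-Lipschitz. Suppose that, for all pairs of points of $X$, the errors in conditions 1 and 2 and the distance from the swap to $X$ are at most $\varepsilon$. Then $E$ is within $\eta$, uniformly on $M$, of a separator from Corollary 1.

The proof is in App. A.4. An i.i.d. sample converges to $M$ in Hausdorff distance almost surely, so the proposition gives consistency from samples.

## 4 Necessity of the Assumptions

**Boundedness.** Let $U,V$ be independent standard exponential variables and let $W=\min(U,V)$. Then

$$(U,V)=(U,0)+(0,V)=(W,W)+\big((U-V)_+,(V-U)_+\big).$$

These are two different direct decompositions of the quadrant into connected one-dimensional sets. By memorylessness, both have independent terms. So even independence cannot replace boundedness in Theorem 1.

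**Connectedness.** The classical identity $\{0,1\}\oplus\{0,2,4\}=\{0,3\}\oplus\{0,1,2\}$ gives two prime factorizations of one finite set.

**Both swap conditions.** On a square, $E(z)=(z/2,z/2)$ satisfies conditions 1 and 3. Any pair of complementary linear projections satisfies conditions 1 and 2. Corollary 1 therefore needs both 2 and 3.

**Valid swaps in Theorem 3.** Let $w$ be uniform on the unit circle of $\mathbb C$ and independent of $Y$. Put $Z_C=(w,w^2,w^3,0)$ and $Z_S=(0,0,0,Y)$. Use the true codes on the background. On the target use

$$\hat Z_S=(2w,0,2w^3,1),\qquad \hat Z_C=(-w,w^2,-w^3,0).$$

The supports of these codes have a direct sum. Indeed, a nontrivial collision of $(2w+v,\,v^2,\,2w^3+v^3)$ between $(w,v)$ and $(w',v')$ forces $v'=-v$, $w'=w+v$ and $w'^3=w^3+v^3$. This gives $wvw'=0$, which is impossible.

Extend the projections continuously to the whole space. The resulting separator satisfies conditions 1, 2 and 4, and $\hat Z_C\perp Y$, yet it is wrong. Thus the assumption on swapped samples in Proposition 2 of [1] cannot simply be omitted.

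## 5 Conclusion and Future Work

For data supported on a connected polyhedron, the additive factors are determined by the support, and swap consistency recovers them up to grouping and shifts. This gives identifiability for CA with dependent factors and with salient content in every dataset.

The results are noiseless and need every combination of factors to be possible. Proposition 1 gives no rate, and supports are hard to estimate when their dimension is high. We do not know whether Theorem 1 extends to all compact connected sets. Curved sets raise a new difficulty, since Lie's surfaces of double translation have two distinct local decompositions.

## Appendix A: Theory

### A.1 Proof of Theorem 1

A *splitting* is a decomposition $M=K\oplus L$, with projections $\pi$ and $\rho$. A second splitting is written $(K',L')$, with projections $\pi'$ and $\rho'$. Directness is equivalent to

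$$(K-K)\cap(L-L)=\{0\}. \tag{3}$$

The sets $a+L$ with $a\in K$ are the *leaves* of the splitting. A set $F\subset M$ is a *box* if $F=\pi(F)+\rho(F)$. Boxes correspond to product subsets of $K\times L$, so closures and connected components of boxes are boxes. A compact box inherits the splitting $(\pi F,\rho F)$.

For a polyhedron $A$, let $T_xA$ be the cone that agrees with $A-x$ near $0$. It is constant along each open cell of any complex of convex cells with union $A$. If $K$ and $L$ are triangulated polyhedra, the sums $\sigma+\tau$ of their simplices form such a complex for $M$. In that case

$$\dim M=\dim K+\dim L,\qquad T_{a+b}M=T_aK+T_bL.$$

The *direction* of a convex set is the linear space parallel to its affine hull.

We use induction on the dimension $d$ of the affine hull of $M$. The case $d=0$ is trivial. After translations, we may take this hull as the ambient space $\mathbb R^d$ of $M$ and its factors. All factors are connected, being continuous images of $M$.

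**Step 1: Reduction to two properties.** It suffices to prove the following.

- **(P)** Both factors of every splitting are polyhedra.
- **(B)** Every splitting has a leaf that is a box of every splitting.

By (P), a factor with at least two points has positive dimension. Dimensions add, so repeated splitting ends with at most $\dim M$ primes.

Let $(P_i)$ and $(Q_j)$ be two prime factorizations. By (B), some translate $N\subset M$ of $P_i$ is a box of every splitting. Choose $j$ such that the projection $q_j$ onto $Q_j$ is not constant on $N$. Then $N=q_j(N)\oplus N'$ for some $N'$, and primality makes $N'$ a point. So $P_i$ lies in a translate of $Q_j$.

By symmetry, $Q_j$ lies in a translate of some $P_{i'}$. Equation (3) forces $i'=i$. A compact set is not contained in a nonzero translate of itself, so $P_i$ is a translate of $Q_j$. By (3), no two primes of one factorization are translates of each other. This matches the two lists bijectively.

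For an arbitrary decomposition $(K_j)$, factor each $K_j$ into primes and apply this matching. The translations $t_j$ add up to $o$ by compactness.

**Step 2: Boxes shared by all splittings.** Let $\theta\ne0$ be a linear function. A point $a+b$ is a local maximizer of $\theta$ on $M$ exactly when $a$ and $b$ are local maximizers on $K$ and $L$. So the set of local maximizers is a box of every splitting.

In a fixed triangulation of $M$, this set is a union of open simplices, on each of which $\theta$ is constant. Call the components of its closure **plates**. As $\theta$ varies there are finitely many plates, since they are subcomplexes. Each is a connected polyhedron in a hyperplane. By induction, *Theorem 1 holds for every plate*.

The interior of $M$ is also a box. To see this, use rational local homology:

$$H_j(M,M\setminus x)\cong\tilde H_{j-1}(T_xM\cap S^{d-1}).$$

This group vanishes for $j>d$. For $j=d$ it is nonzero exactly when $x$ is an interior point.

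Let $a_1+b_1$ and $a_2+b_2$ be interior points. By the Künneth formula there are $k_i,l_i$ with $k_i+l_i=d$ such that $H_{k_i}(K,K\setminus a_i)$ and $H_{l_i}(L,L\setminus b_i)$ are nonzero. The same formula gives $k_1+l_2\le d$ and $k_2+l_1\le d$. These two numbers add up to $2d$, so both equal $d$. Hence $a_1+b_2$ is an interior point.

Call the closures of the components of $\operatorname{int}M$ **bodies**. They are finitely many polyhedra, each a box of every splitting. A maximal simplex of $M$ lies in a body if it has dimension $d$. Otherwise it lies in a plate, obtained by taking $\theta$ constant on it. So plates and bodies cover $M$.

**Step 3: Gluing.**

> **Lemma 1.** Let $(K,L)$ and $(K',L')$ be splittings of $M$ into polyhedra. Let $\mathcal F$ be a finite family of connected polyhedra, each a box of both splittings and each satisfying Theorem 1. Let $D\subset K'$ be a connected polyhedron such that $\mathcal F$ covers $D+L'$. Then any leaf $N=a+L$ contained in $D+L'$ is a box of $(K',L')$.

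*Proof.* Fix $F\in\mathcal F$, with prime projections $p_i$. On $F$, up to constants, $\pi=\sum_{i\in I}p_i$ and $\pi'=\sum_{i\in J}p_i$ for some index sets $I,J$. For $x,y\in F$, the point $\pi'x+\rho'y$ has the prime coordinates of $x$ in $J$ and those of $y$ outside $J$. This has two consequences.

(i) On $\pi'F\times\rho'F$, the map $h(u,v)=\pi(u+v)$ is a function of $u$ plus a function of $v$.

(ii) If $x,y\in F$ and $\pi x=\pi y$, then $\pi(\pi'x+\rho'y)=\pi y$.

Triangulate $K'$ and $L'$ so that $D$ and all the sets $\pi'F$ and $\rho'F$ are subcomplexes. For simplices $\sigma\subset D$ and $\tau\subset L'$, a relative interior point of $\sigma\times\tau$ lies in some $\pi'F\times\rho'F$. Then so does all of $\sigma\times\tau$.

By (i), for $u,\tilde u\in\sigma$ the difference $h(u,v)-h(\tilde u,v)$ is constant in $v$ on each simplex of $L'$. It is therefore constant on the connected set $L'$. Chaining simplices of $D$ extends this to all $u,\tilde u\in D$. So there are continuous maps $f,g$ with

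$$\pi(u+v)=f(u)+g(v)\qquad\text{on }D\times L'.$$

By (ii), $f\circ\pi'$ is constant on each $N\cap F$. It takes finitely many values on the connected set $N$, so it is constant there. For $x,y\in N$ we obtain

$$\pi(\pi'x+\rho'y)=f(\pi'y)+g(\rho'y)=a.$$

Thus $\pi'x+\rho'y\in N$. ∎

In Steps 4–6 we assume that $M$ is the closure of its interior $\Omega$ and that $\Omega$ is connected. Every body has this form. Both (P) and (B) are immediate when a factor is a point, and every subset of $M$ is a box of such a splitting. We exclude these splittings.

**Step 4: Property (P) for a body.** In any complex of convex cells with union $M$, the boundary $\partial M$ is the union of the $(d-1)$-cells that lie in exactly one $d$-cell. Indeed, near any boundary point, a generic segment from the interior to the exterior crosses such a cell. Taking $\theta$ to be the outer normal shows that each such cell lies in a plate. So plates cover $\partial M$.

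Put $K^\circ=\pi(\Omega)$ and $K^\partial=K\setminus K^\circ$, and define $L^\circ,L^\partial$ in the same way. The sets $K^\partial$ and $L^\partial$ are closed. Since $\Omega$ is a box,

$$\Omega=K^\circ+L^\circ,\qquad \partial M=(K^\partial+L)\cup(K+L^\partial). \tag{4}$$

As $\partial M\neq\emptyset$, we may assume $K^\partial\ne\emptyset$. Then $L$ is the union of the polyhedra $\rho(F)$ over all plates $F$, so $L$ is a polyhedron. The same argument applies to $K$ once we show that $L^\partial\neq\emptyset$.

Suppose instead that $L=L^\circ$, and shift the factors so that $0\in L$. Let $0<\varepsilon<1$ and $b\in L$. Since $L-b$ is a cone near $0$, the set $\varepsilon(L-b)$ contains a relatively open neighborhood $V$ of $0$ in $L-b$. The set $K^\circ+b+V$ is open in $M$ and contained in $\Omega$, so it is open in $\mathbb R^d$. Its translate $K^\circ+\varepsilon b+V$ lies in $K^\circ+\varepsilon L$. Hence $K^\circ+\varepsilon L$ is open.

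Take an open ball $B$ centered in $K^\circ$ and at positive distance from $K^\partial$. For small $\varepsilon$,

$$B\cap(K^\circ+\varepsilon L)=B\cap(K+\varepsilon L).$$

This set is nonempty, open and closed in $B$, so it equals $B$. Letting $\varepsilon\to0$ gives $B\subset K$. Since $L$ contains a segment, this contradicts (3). Property (P) follows.

**Step 5: An invariant of boundary cells.** Triangulate $K$ and $L$. All maximal cells $\sigma+\tau$ have dimension $d$. So all maximal simplices of $K$ have one dimension $k\ge1$, and those of $L$ have dimension $l=d-k\ge1$.

A $(d-1)$-cell in $\mathbb R^d$ lies in at most two $d$-cells. Hence each $(k-1)$-simplex of $K$ lies in one or two $k$-simplices. Call it *free* in the first case. The set $K^\partial$ is a subcomplex, it contains no $k$-simplex, and its $(k-1)$-simplices are exactly the free ones. The same statements hold for $L$.

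Free simplices exist. Take $a\in K^\partial$ and $b$ inside an $l$-simplex $\tau$. A $(d-1)$-cell of $\partial M$ containing $a+b$ must have the form $\sigma+\tau$ with $\sigma$ free.

Fix a second splitting $(K',L')$, also triangulated, and put $k'=\dim K'$. Suppose that a linear space $W$ is the direct sum of subspaces $W_1$ and $W_2$, contained in the directions of a simplex of $K'$ and of a simplex of $L'$ respectively. Define

$$\kappa(W)=\dim W_1.$$

This is well defined. For another such pair $(\tilde W_1,\tilde W_2)$, equation (3) gives $W_1\cap\tilde W_2=0$. So $\dim W_1\le\dim\tilde W_1$, and symmetry gives equality. For a cell, $\kappa$ refers to its direction.

Let $\sigma\subset K$ be free and let $\tau\subset L$ be an $l$-simplex. By (4), $\sigma+\tau$ is covered by cells of $K'^\partial+L'$ and of $K'+L'^\partial$. The $(d-1)$-cells lying in its own hyperplane suffice, because the others meet it in nowhere dense sets. A $(d-1)$-cell of $K'^\partial+L'$ has $\kappa=k'-1$, and one of $K'+L'^\partial$ has $\kappa=k'$. Therefore exactly one of the following holds:

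$$\begin{aligned}
&\kappa(\sigma+\tau)=k'-1&&\text{and}\quad \sigma+\tau\subset K'^\partial+L',\\
&\kappa(\sigma+\tau)=k'&&\text{and}\quad \sigma+\tau\subset K'+L'^\partial.
\end{aligned}\tag{5}$$

We claim that $\kappa(\sigma)$ and $\kappa(\tau)$ are defined and that

$$\kappa(\sigma+\tau)=\kappa(\sigma)+\kappa(\tau). \tag{6}$$

Let $F$ be a plate containing $\sigma+\tau$. Since $\dim F=d-1$, we have $\dim\pi F=k-1$ and $\dim\rho F=l$. Theorem 1 for $F$ gives four polyhedra $F_{ij}$ such that, up to translations,

$$\pi F=F_{11}\oplus F_{12},\quad \rho F=F_{21}\oplus F_{22},\quad \pi'F=F_{11}\oplus F_{21},\quad \rho'F=F_{12}\oplus F_{22}.$$

The simplices $\sigma$ and $\tau$ have top dimension in $\pi F$ and $\rho F$. So there are simplices $s_{ij}\subset F_{ij}$ such that $s_{11}+s_{12}$ has the direction of $\sigma$, and $s_{21}+s_{22}$ has the direction of $\tau$.

The convex set $s_{11}+s_{21}$ lies in a translate of $K'$, so its direction is contained in that of a simplex of $K'$. The same holds for $s_{12}+s_{22}$ and $L'$. Hence $\kappa(\sigma)=\dim s_{11}$, $\kappa(\tau)=\dim s_{21}$, and $\kappa(\sigma+\tau)$ is their sum. This proves (6).

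**Step 6: Property (B) for a body.** We show that $\kappa(\tau)$ is the same for all $l$-simplices $\tau$ of $L$.

Removing the $(d-2)$-skeleton leaves $\Omega$ connected. So any two $l$-simplices are joined by a chain in which consecutive members share an $(l-1)$-face. Suppose that $\tau_1,\tau_2$ share such a face $\omega$ and that $\kappa(\tau_1)\ne\kappa(\tau_2)$. Fix $b$ in the relative interior of $\omega$. Since $\omega$ is not free, $b\in L^\circ$.

*Claim: $T_{a+b}M$ is convex for every $a\in K$ outside the $(k-2)$-skeleton.*

If $a\in K^\circ$, this cone is $\mathbb R^d$. Otherwise $a$ is in the relative interior of a free simplex $\sigma$. By (6), the cells $\sigma+\tau_1$ and $\sigma+\tau_2$ fall under different cases of (5). So their common face $\sigma+\omega$ lies in $K'^\partial+L'^\partial$.

This face has dimension $d-2$. Its relative interior therefore contains a point $a'+b'$ with $a'$ and $b'$ in the relative interiors of free simplices of $K'$ and $L'$. The cones $T_{a'}K'$ and $T_{b'}L'$ are convex, and so is their sum $T_{a'+b'}M$. Tangent cones are constant along the open cell, which proves the claim.

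Let $V$ be the direction of $\omega$, and write

$$T_bL=V+(\mathbb R_{\ge0}e_1\cup\mathbb R_{\ge0}e_2).$$

The directions of $\tau_1$ and $\tau_2$ differ, because their values of $\kappa$ do. So $e_1,e_2$ are linearly independent modulo $V$. Put $W=V+\mathbb Re_1+\mathbb Re_2$. Choose a linear function $\lambda$ that vanishes on $V$ and has $\lambda(e_1)=\lambda(e_2)=1$.

The quotient $\mathbb R^d/W$ has dimension $k-1$. The direction of any $k$-simplex of $K$ is complementary to that of $\tau_1$, so the image of $K$ in this quotient has nonempty interior. Hence some coset $A$ of $W$ meets $K$ and avoids its $(k-2)$-skeleton. For $k=1$ that skeleton is empty and $A=\mathbb R^d$.

By compactness, choose $a$ maximizing $\lambda$ on $K\cap A$. By the claim, $e_1+e_2\in T_aK+T_bL$. After possibly exchanging the indices,

$$e_1+e_2=u+v+se_1,\qquad u\in T_aK,\quad v\in V,\quad s\ge0.$$

Thus $u=e_2-(v+(s-1)e_1)$ is a nonzero vector of $W$. There are two cases.

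- If $s\ge1$, then $u\in T_bL-T_bL$. A small positive multiple of $u$ lies in both $K-K$ and $L-L$, contradicting (3).
- If $s<1$, then $\lambda(u)=2-s>0$. For small $\varepsilon>0$ the point $a+\varepsilon u$ lies in $K\cap A$, contradicting maximality.

So $\kappa(\tau)$ is constant.

Now fix a point $a$ of a free simplex of $K$. This choice does not depend on $(K',L')$. By (5) and (6), the whole leaf $a+L$ lies in $K'^\partial+L'$ or in $K'+L'^\partial$. By symmetry, assume the former. The leaf is connected, so it lies in $D+L'$ for one component $D$ of $K'^\partial$. Plates cover $D+L'\subset\partial M$. By Lemma 1, the leaf is a box of $(K',L')$. This proves (B), so *Theorem 1 holds for every body*.

**Step 7: The general case.** Let $\mathcal F$ consist of all plates and bodies of $M$. They cover $M$, are boxes of every splitting, and satisfy Theorem 1. Hence $K=\bigcup_F\pi F$ and $L=\bigcup_F\rho F$ are polyhedra, which is (P). Lemma 1 with $D=K'$ gives (B). Step 1 completes the induction. ∎

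### A.2 Proof of Theorem 2

We identify primes that are translates of each other. By (3), no prime occurs twice in one $M_y$. Taking for $L$ the sum of the primes that occur in every $M_y$ gives a reduced representation.

Now let (2) be any reduced representation. By Theorem 1, the primes of $M_y$ are those of $K_y$ together with those of $L$. A prime of $\hat L$ occurs in every $M_y$. It cannot occur in every $K_y$, so it occurs in $L$. Thus $L=\hat L\oplus R$, where $R$ is a translate of the sum of the remaining primes of $L$.

It follows that

$$(K_y\oplus R)\oplus\hat L=\hat K_y\oplus\hat L.$$

So $K_y\oplus R$ and $\hat K_y$ have the same primes and are translates of each other. The translation preserves the compact set $M_y$, so it is zero. Finally, $R$ is a factor of every $\hat K_y$, so it is a point if the second representation is reduced. ∎

### A.3 Proof of Theorem 3

By continuity, conditions 1 and 4 give $E(b)=(0,b)$ for $b\in L$, and $E_C(M)=L$.

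**Case (d).** Fix $a\in K$. The map $b\mapsto E_C(a+b)$ has a fixed point $b^*\in L$. Reconstruction gives $E_S(a+b^*)=a$. Swapping this code onto any $b\in L$ produces $a+b$, so cycle consistency gives $E(a+b)=(a,b)$.

In the other cases, put $K'=E_S(M)$, so that $K\oplus L=K'\oplus L$. It suffices to show $K'\subset K$, since each point of $M$ has only one decomposition in $K\times L$.

**Case (c).** Let $a'\in K'$. From $a'+L\subset K+L$ we get $a'=a+v$, with $a\in K$ and $v+L\subset L$. Compactness gives $v=0$.

**Cases (a) and (b).** In case (a), the components of $M$ are the sums of components of the two factors. Theorem 1, applied to each component, shows that $K$, $K'$ and $L$ are polyhedra. So in both cases these sets are compact and definable. We use two published facts about a compact definable set $A\subset\mathbb R^d$.

- For every continuous definable $\theta:A\to\mathbb R$, there is a homeomorphism from a finite simplicial complex onto $A$ under which $\theta$ is affine on each simplex [16, Thm. 4.5].
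- The Euler characteristics $\chi(A\cap\{\theta\le t\})$, for all linear $\theta$ and real $t$, determine $A$ [19, 20]. This rests on Schapira's inversion formula [18].

The argument is a homological form of the convolution calculus of [17]. Fix a linear $\theta$ and write $A_t=A\cap\{\theta\le t\}$. With rational coefficients, define

$$\Pi_A=\sum_{t,j}\dim H_j(A_t,A_{t-\varepsilon})\,x^ty^j,$$

where for each $t$ we take $\varepsilon>0$ sufficiently small.

To compute this sum, represent $A$ by a finite complex of convex cells on which $\theta$ is affine. Call the maximum of $\theta$ on a cell its *height*. The set $A_t$ deformation retracts onto the subcomplex of cells of height at most $t$. To see this, treat the higher cells in order of decreasing dimension, projecting radially in each from an interior point where $\theta>t$.

So $H_*(A_t,A_{t-\varepsilon})$ is the homology of the quotient chain complex $C^t(A)$ spanned by the cells of height exactly $t$. In particular, $\Pi_A$ is a finite sum.

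Heights add on product cells, so

$$C^t(K\times L)=\bigoplus_{s+s'=t}C^s(K)\otimes C^{s'}(L).$$

The Künneth formula gives $\Pi_K\Pi_L=\Pi_M=\Pi_{K'}\Pi_L$. These products lie in the group ring $\mathbb Z[\mathbb R\times\mathbb Z]$, which is an integral domain. Also $\Pi_L\ne0$, by the term with $t=\min_L\theta$ and $j=0$. Hence $\Pi_K=\Pi_{K'}$.

Set $y=-1$ and add the coefficients of $x^s$ over $s\le t$. This gives $\chi(K_t)=\chi(K'_t)$ for all $t$ and $\theta$. Therefore $K=K'$. ∎

### A.4 Proof of Proposition 1

Suppose that there are counterexamples $(X_n,E_n)$ with $\varepsilon_n\to0$. Adding a constant $(t,-t)$ to $E_n$ changes neither the hypotheses nor the conclusion. So we may assume that the salient code of $o$ is $0$. Approximate reconstruction and the Lipschitz bound then make $E_n(o)$ bounded.

By the Arzelà–Ascoli theorem, a subsequence converges locally uniformly to a separator $E$. Every pair of points of $M$ is a limit of pairs from $X_n$, so $E$ satisfies conditions 1–3 exactly on $M$. It is therefore one of the separators in Corollary 1. Along the subsequence, $E_n$ is eventually within $\eta$ of $E$ on $M$, a contradiction. ∎
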